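\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}

\newcommand{\hil}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dm}{\,\mathrm{d}m}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\CAR}{CAR}
\DeclareMathOperator{\spann}{span}

\title{A short proof of the Bunth--Mar\'oti--Mosonyi--Zimbor\'as theorem\\
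on super-exponential distinguishability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two families of translation-invariant, gauge-invariant quasi-free states on a
fermionic chain with one mode per site. Suppose that on a common interval of positive length
the symbols of the first family equal $0$ and those of the second equal $1$. Bunth, Mar\'oti,
Mosonyi and Zimbor\'as proved that a measurement on $n$ sites can then tell the families apart
with both error probabilities at most $e^{-cn\log n}$.

We give a short, self-contained proof of this theorem that yields the stronger bound
$e^{-cn^2}$. It consists of a one-line estimate for a periodic function multiplied by a power
of a cosine, followed by a majority vote among independent bits. Separately, we show that the
order $n^2$ is optimal if no symbol is almost everywhere $0$ or almost everywhere $1$, and that
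super-exponential decay, with no specified speed, persists when the interval is replaced by a
set of positive measure.
\end{abstract}

\section{Introduction}

In binary state discrimination one measures a quantum system in order to decide between two
hypotheses about its state. Either hypothesis may be rejected wrongly, and one asks how fast
the two error probabilities can tend to zero as the number $n$ of samples grows. For
independent copies of two non-orthogonal states they cannot both decay faster than
exponentially, and the quantum Hoeffding bound gives the trade-off between the exponents
\cite{ANSV,Hayashi,Nagaoka}. The exponential scale is also the right one for
translation-invariant, gauge-invariant quasi-free states of a fermionic chain, as long as their
symbols stay bounded away from $0$ and $1$ \cite{MHOF}.

Bunth, Mar\'oti, Mosonyi and Zimbor\'as \cite{BMMZ} discovered that without the last condition
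the decay can be faster. If there is an interval on which all symbols of the null hypothesis
equal $0$ and all symbols of the alternative equal $1$, then both errors can be made at most
$e^{-cn\log n}$, although, apart from trivial cases, all local densities are invertible.
Their test counts the particles in the discrete Fourier modes with frequencies well inside the
interval. To analyse it, they identify the diagonal of a Toeplitz matrix in the discrete
Fourier basis with Ces\`aro means of its symbol, estimate these by the Fej\'er kernel, and
convert the resulting bound on a trace into a tail bound with the arithmetic-geometric mean
inequality. Mar\'oti-Zareczky and Mosonyi \cite{MM} recently extended the theorem to a class of
matrix-valued symbols, using the same tail bound and obtaining the same speed.

The contribution of this paper is a simpler proof of the theorem of \cite{BMMZ}. We keep their
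idea of testing whether at most half of the modes in a subspace are occupied, but we use a
different subspace: a fixed power of a cosine times trigonometric polynomials with a short
period. Periodicity shows in one line that \emph{every} vector of this subspace is
exponentially concentrated on the interval. The tail bound then reduces to the fact that there
are $2^d$ strings of $d$ bits, and none of the three steps listed above is needed. Under the
same assumptions, the argument gives errors at most $e^{-cn^2}$. This answers the question in
\cite[Section V]{BMMZ} of whether $n\log n$ can be improved.

That such concentrated subspaces exist is known in signal analysis. It follows from Slepian's
asymptotics for discrete prolate spheroidal sequences \cite{Slepian}, see
\cite[Lemma 4.1]{DW}; for the continuous setting, see Kulikov \cite{Kulikov1,Kulikov2}. Those
results reach almost the largest possible dimension. We do not use them, since any dimension
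proportional to $n$ suffices here, and this is what makes an elementary construction possible.
The way we use periodicity is a simple case of the standard method for proving that the
translates of one function form a Riesz sequence \cite[Chapter 5]{Daubechies}. The scale
$e^{-cn^2}$ is familiar from Toeplitz determinants for a circular arc \cite{Widom}, which give
the probability that $n$ consecutive sites of a Fermi sea are empty.

Section \ref{sec:prelim} fixes the notation and recalls the textbook description of quasi-free
states. Section \ref{sec:main} contains the theorem and its complete proof. Section
\ref{sec:comments} adds two complements that the proof does not rely on: a lower bound
$e^{-Cn^2}$ for symbols that are neither almost everywhere $0$ nor almost everywhere $1$, and a
qualitative version of the theorem for sets of positive measure.

\section{Preliminaries}\label{sec:prelim}

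\subsection{Quasi-free states}

Let $\bT=\mathbb{R}/2\pi\bZ$, identified with $[0,2\pi)$, and let $m$ be the Lebesgue measure
on it, normalized by $m(\bT)=1$. We identify the single-particle space $\ell^2(\bZ)$ of the
chain with $L^2(\bT,m)$, site $k$ corresponding to the function $e^{\ii kx}$. The sites
$0,\ldots,n-1$ then span
\[
\hil_n:=\spann\{e^{\ii kx}:\,0\le k<n\}.
\]
For a subspace $\K$, let $\CAR(\K)$ be the unital $C^*$-algebra generated by the annihilation
operators $a(f)$, $f\in\K$. These are anti-linear in $f$ and satisfy $\{a(f),a(g)\}=0$ and
$\{a(f),a(g)^*\}=\inner{f}{g}I$. An element is \emph{even} if it is fixed by the automorphism
$a(f)\mapsto-a(f)$.

A \emph{symbol} is a measurable function $\hat q:\bT\to[0,1]$, and the corresponding capital
letter $Q$ denotes multiplication by $\hat q$. The translation-invariant, gauge-invariant
\emph{quasi-free state} $\omega_Q$ is defined by
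\begin{equation}\label{def}
\omega_Q\big(a(f_1)^*\cdots a(f_k)^*a(g_l)\cdots a(g_1)\big)
=\delta_{kl}\det\big[\inner{g_s}{Qf_t}\big]_{s,t=1}^k .
\end{equation}

We use the standard description of this state on finitely many modes \cite{AF,DFP}. Let $\K$
have an orthonormal basis $e_1,\ldots,e_d$. The Jordan--Wigner isomorphism identifies
$\CAR(\K)$ with the matrix algebra of $d$ qubits, so that $P_k:=a(e_k)^*a(e_k)$ becomes
$|1\rangle\langle1|$ on the $k$-th qubit. The \emph{particle number}
$N_\K:=P_1+\cdots+P_d$ is even and does not depend on the basis. If the basis is chosen to
diagonalize the compression of $Q$ to $\K$, then the density operator of $\omega_Q$ on
$\CAR(\K)$ is
\begin{equation}\label{density}
\bigotimes_{k=1}^d\begin{bmatrix}1-\lambda_k&0\\0&\lambda_k\end{bmatrix},
\qquad\text{where}\quad
\lambda_k=\int\hat q\,|e_k|^2\dm,\quad 1-\lambda_k=\int(1-\hat q)\,|e_k|^2\dm .
\end{equation}
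(Indeed, \eqref{def} and \eqref{density} both give $\prod_{k\in S}P_k$ the expectation
$\prod_{k\in S}\lambda_k$, and both vanish on the normally ordered monomials that create and
annihilate different sets of modes.) In particular, $N_\K$ is distributed as a sum of $d$
independent bits, the $k$-th of which equals $1$ with probability $\lambda_k$. For
$\K=\hil_n$, the operator \eqref{density} is the \emph{local density} $\widehat\omega_{Q_n}$.

\subsection{Tests and error probabilities}

Let $\Omega_Q=\{\omega_{Q^{(i)}}\}_{i\in\I}$ and $\Omega_R=\{\omega_{R^{(j)}}\}_{j\in\J}$ be
non-empty families of such states, with symbols $\hat q_i$ and $\hat r_j$. A \emph{test} on
$n$ sites is an operator $T\in\CAR(\hil_n)$ with $0\le T\le I$, which represents a decision
for $\Omega_Q$. Its worst-case error probabilities are
\[
\alpha(T):=\sup_{i\in\I}\omega_{Q^{(i)}}(I-T),\qquad
\beta(T):=\sup_{j\in\J}\omega_{R^{(j)}}(T).
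\]
The families are \emph{super-exponentially distinguishable} if there are tests $T_n$ on $n$
sites for which both $-\frac1n\log\alpha(T_n)$ and $-\frac1n\log\beta(T_n)$ tend to $+\infty$.
The same error probabilities are achievable for the corresponding states of a spin chain; see
\cite{Araki} and \cite[Section II B]{BMMZ}.

\section{Super-exponential distinguishability}\label{sec:main}

Since $n^2\ge n\log n$, the following contains the main theorem of \cite{BMMZ} in both its
qualitative and its quantitative form (Theorems III.1 and III.8 there).

\begin{thm}\label{thm:main}
Let $B=[\mu,\nu]\subseteq[0,2\pi)$ have positive length, and suppose that
\begin{equation}\label{hyp}
\hat q_i=0\quad\text{and}\quad\hat r_j=1\quad\text{almost everywhere on }B,
\qquad i\in\I,\ j\in\J .
\end{equation}
Then there are a constant $c>0$ and even projections $T_n\in\CAR(\hil_n)$, depending only on
$B$, such that
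\begin{equation}\label{main}
\alpha(T_n)\le e^{-cn^2},\qquad\beta(T_n)\le e^{-cn^2},\qquad n\ge1 .
\end{equation}
In particular, $\Omega_Q$ and $\Omega_R$ are super-exponentially distinguishable.

If in addition no $\hat q_i$ is almost everywhere $0$ and no $\hat r_j$ is almost everywhere
$1$ on $\bT$, then every local density of every state in the two families is invertible.
\end{thm}

The idea is as follows. A mode concentrated on $B$ is almost certainly empty under $\Omega_Q$
and almost certainly occupied under $\Omega_R$, so we want many such modes. A function with a
short period cannot avoid the centre of $B$, because each period carries the same share of its
norm. Multiplying by a window sharply peaked at that centre therefore concentrates all such
functions on $B$ at once.

Let us call a subspace $\K$ \emph{$\eps$-concentrated on $B$} if
$\int_{\bT\setminus B}|f|^2\dm\le\eps\norm{f}^2$ for all $f\in\K$.

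\begin{lemma}\label{lem:vote}
Let \eqref{hyp} hold for a measurable set $B$, and let $\K$ be a $d$-dimensional subspace that
is $\eps$-concentrated on $B$. The spectral projection $T$ of $N_\K$ corresponding to
$[0,d/2]$ is even, and
\[
\alpha(T),\ \beta(T)\le(4\eps)^{d/2}.
\]
\end{lemma}

\begin{proof}
The projection is even because $N_\K$ is. We may assume $\eps\le1$. For a state in $\Omega_Q$,
\eqref{density} and \eqref{hyp} give $\lambda_k\le\eps$ for every $k$. So each string of $d$
bits with at least $d/2$ ones has probability at most $\eps^{d/2}$. There are at most $2^d$
such strings, whence $\alpha(T)\le2^d\eps^{d/2}$. For a state in $\Omega_R$ we have
$1-\lambda_k\le\eps$, and the same argument applies to the strings with at least $d/2$ zeros.
\end{proof}

Now write the interval of Theorem \ref{thm:main} as $B=[x_0-\delta,x_0+\delta]$, where
$0<\delta<\pi$. Fix an integer $M>\pi/\delta$, so that
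\[
\vartheta:=\frac{\cos(\delta/2)}{\cos(\pi/(2M))}\in(0,1).
\]

\begin{lemma}\label{lem:window}
Let $d\ge1$ and $w(x):=\frac12(1+e^{\ii(x-x_0)})$. Then
\[
\K_d:=\big\{w^du:\ u\in\spann\{e^{\ii kMx}:\,0\le k<d\}\big\}
\]
is a $d$-dimensional subspace of $\hil_{(M+1)d}$ that is $M\vartheta^{2d}$-concentrated on $B$.
\end{lemma}

\begin{proof}
Multiplication by $w^d$ is injective, and the frequencies of $f=w^du$ lie between $0$ and
$d+M(d-1)<(M+1)d$. The modulus $|w(x)|=|\cos((x-x_0)/2)|$ is at most $\cos(\delta/2)$ outside
$B$, and at least $\cos(\pi/(2M))$ on $J:=[x_0-\pi/M,x_0+\pi/M]$. Since $u$ is
$2\pi/M$-periodic,
\[
\int_{\bT\setminus B}|f|^2\dm
\le\cos^{2d}\tfrac{\delta}{2}\int_{\bT}|u|^2\dm
=M\cos^{2d}\tfrac{\delta}{2}\int_J|u|^2\dm
\le M\vartheta^{2d}\int_J|f|^2\dm .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $d:=\lfloor n/(M+1)\rfloor$, and suppose that $n$ is so large that $4M\vartheta^d\le1$.
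The test $T_n$ of Lemma \ref{lem:vote} for the subspace $\K_d\subseteq\hil_n$ satisfies
\[
\alpha(T_n),\ \beta(T_n)\le(4M\vartheta^{2d})^{d/2}\le\vartheta^{d^2/2}.
\]
As $d\ge n/(2M+2)$, this gives \eqref{main} for all such $n$. For the finitely many other $n$,
let $T_n:=I-N_{\hil_1}$, which tests whether site $0$ is empty. Its errors are
$\int\hat q_i\dm$ and $\int(1-\hat r_j)\dm$, all at most $1-m(B)<1$. Hence \eqref{main} holds
for every $n$ after decreasing $c$.

Under the additional assumption, no symbol in either family is almost everywhere $0$ or almost
everywhere $1$. Take $\K=\hil_n$ in \eqref{density}. Each $e_k$ is a non-zero trigonometric
polynomial and so has finitely many zeros. Both integrals in \eqref{density} are therefore
positive, and the local density is invertible.
\end{proof}

\begin{ex}
In the conventions of \cite{BMMZ}, the ground state of the $XX$ chain in a transverse field
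$h\in(-1,1)$ has as its symbol the indicator function of $[\arccos h,2\pi-\arccos h)$. For
$-1<h_0<h_1<1$, the hypotheses $h\in(-1,h_0]$ and $h\in[h_1,1)$ satisfy \eqref{hyp} with
$B=[\arccos h_1,\arccos h_0]$. They can thus be told apart on $n$ sites with both errors at
most $e^{-cn^2}$, while all local densities are invertible.
\end{ex}

\section{Comments on the speed and on the interval}\label{sec:comments}

We first show that under the additional assumption of Theorem \ref{thm:main}, the order $n^2$
cannot be improved. It is enough to consider one state from each family. The proof makes the
invertibility argument quantitative by means of Jensen's formula, in the manner of Mahler
\cite{Mahler}.

\begin{prop}\label{prop:converse}
Let $\hat q$ and $\hat r$ be symbols whose integrals with respect to $m$ lie in $[s,1-s]$ for
some $s>0$. Then every test $T$ on $n$ sites satisfies
\[
\omega_Q(I-T)+\omega_R(T)\ge(2s)^n\,4^{-n(n-1)/s}.
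\]
\end{prop}

\begin{proof}
Factor a unit vector $f\in\hil_n$ as $f(x)=\gamma\prod_{l=1}^k(e^{\ii x}-z_l)$ with $k\le n-1$,
and put $F:=|\gamma|\prod_l(1+|z_l|)$. Then $|f|\le F$, so $F\ge1$ and
$g:=\log(|f|^2/F^2)\le0$. Jensen's formula gives
\[
\int\log|e^{\ii x}-z|\dm=\log\max\{1,|z|\}\ge\log\frac{1+|z|}{2},\qquad z\in\mathbb{C},
\]
and hence $\int g\dm\ge-(n-1)\log4$.

Let $v$ be any of $\hat q$, $1-\hat q$, $\hat r$, $1-\hat r$, and let $t:=\int v\dm\ge s$.
Since $g\le0$ and $0\le v\le1$, we have $\int gv\dm\ge\int g\dm$. Convexity of the exponential,
applied with the probability measure $t^{-1}v\dm$, yields
\[
\int v|f|^2\dm\ge\int e^gv\dm\ge t\exp\Big(\frac1t\int gv\dm\Big)\ge s\,4^{-(n-1)/s}=:\eta .
\]
By \eqref{density}, both local densities are at least $\eta^nI$. The sum of the errors is
therefore at least $\eta^n\big(\Tr(I-T)+\Tr T\big)=(2\eta)^n$.
\end{proof}

It was also asked in \cite[Section V]{BMMZ} whether the interval can be replaced by a set of
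positive measure. Lemma \ref{lem:vote} gives a positive answer when combined with the classical
comparison of the traces of a concentration operator and of its square, as used for instance by
Landau \cite{Landau}.

\begin{prop}\label{prop:measurable}
If \eqref{hyp} holds for a measurable set $B$ with $m(B)>0$, then $\Omega_Q$ and $\Omega_R$ are
super-exponentially distinguishable by even projections.
\end{prop}

\begin{proof}
Let $b:=m(B)$ and $c_k:=\int_Be^{-\ii kx}\dm$. Let $G_n=[c_{k-l}]_{k,l=0}^{n-1}$ be the
compression to $\hil_n$ of multiplication by the indicator function of $B$. Then $0\le G_n\le I$
and $\Tr G_n=bn$. Parseval's identity $\sum_k|c_k|^2=b$ gives
\[
t_n:=\frac1n\Tr(G_n-G_n^2)=b-\sum_{|k|<n}\Big(1-\frac{|k|}{n}\Big)|c_k|^2\longrightarrow0 .
\]
Put $\eps_n:=\sqrt{t_n}+1/n$. The eigenvectors of $G_n$ with eigenvalue at least $1-\eps_n$
span a subspace, of dimension $d_n$ say, that is $\eps_n$-concentrated on $B$. Every other
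eigenvalue $\lambda$ satisfies $\lambda\le\lambda(1-\lambda)/\eps_n$, so
\[
bn=\Tr G_n\le d_n+nt_n/\eps_n\le d_n+n\sqrt{t_n}.
\]
For large $n$ we thus have $d_n\ge bn/2$ and $4\eps_n\le1$. Lemma \ref{lem:vote} then bounds
both errors by $(4\eps_n)^{bn/4}$, which suffices because $\eps_n\to0$.
\end{proof}

In particular, two states whose symbols are indicator functions are super-exponentially
distinguishable unless the symbols agree almost everywhere. Indeed, one of the two set
differences has positive measure, and we may exchange the hypotheses if necessary.

\section{Conclusion}

When an interval of momenta is empty under one hypothesis and filled under the other, a block
of $n$ sites contains of order $n$ modes, each of which indicates the true hypothesis with an
error exponentially small in $n$. A majority vote among them has error at most $e^{-cn^2}$, and
this order is optimal if no symbol is almost everywhere $0$ or almost everywhere $1$.

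We have not tried to optimize $c$, and the best constant is not determined here. We also leave
open which speeds are attainable for a general set of positive measure, and whether the order
$n^2$ can be reached for the matrix-valued symbols of \cite{MM}.

\end{document}
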